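\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\SetAlFnt{\small}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{mydef}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Price of Weak Interference in Joint Routing and Scheduling for Millimeter-Wave Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Millimeter-wave (mmWave) backhaul is often optimized as if its links did not interfere. This paper bounds the error of that assumption for arbitrary topologies and numbers of RF chains.
Take any unit-length schedule of a full-duplex network that ignores interference. Its load $\eta$ is the largest total airtime of the streams that interfere with one link, where the link's own busiest stream is also counted unless spatial multiplexing is maximal.
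Under pairwise link interference, we compute in polynomial time a valid schedule that carries the same traffic in time $1+3\eta$. The coefficient $3$ cannot be lowered. The main tool is a version of Edmonds' blossom algorithm that keeps its whole search structure free of conflicts.
Under additive interference with Shannon rates, the loss has a different order. If the time-averaged interference-to-noise ratio of every stream is at most $\mu$, the worst-case loss is $\Theta(\sqrt{\mu})$ as $\mu\to0$. This order is attained by a randomized schedule that does not know the cross gains.
Neither guarantee holds for general half-duplex networks with multiple RF chains, where an arbitrarily small load can force a factor arbitrarily close to $3/2$. All lower bounds are for prescribed link demands and unrestricted interference patterns.
\end{abstract}

\section{Introduction}
Dense cellular deployments can use millimeter-wave (mmWave) links to connect relay base stations (BSs) to a few macro BSs that have fiber access. The beams are narrow, so most pairs of links do not disturb each other. It is therefore common to leave interference out of the model and to keep only the constraints of the radios: the number of radio frequency (RF) chains and the duplex mode.

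This simplification has a large algorithmic benefit. Yuan, Lin, Widmer and Hollick~\cite{Yuan20} showed that without interference, the {\em maximum throughput fair scheduling} (MTFS) problem of a full-duplex network is solvable in polynomial time by matching techniques. With pairwise link interference the problem becomes NP-hard. Their approximation ratios for that case are $3$ or worse as soon as a single pair of links interferes. Their simulations, however, indicate that backhaul networks are noise-limited and that much less is lost.

This raises a basic question. {\em If interference is weak, can a network achieve nearly its interference-free throughput, and can such a schedule be found efficiently?} It is not enough to take an optimal interference-free schedule and discard the collisions. That schedule may always activate two interfering links together, however rarely they are used. Separating them requires other links to move, and the nodes involved may have no idle time.

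We answer the question for all full-duplex networks, which include all networks with one RF chain per node. Under pairwise interference the schedule grows by a factor of at most $1+3\eta$, where $\eta$ is the {\em interference load} of Definition~\ref{def:load}. Nothing is lost if every node is already idle, at the start of the frame, for three times the load of its own links. Under additive interference, the worst-case loss is of the order of the square root of the mean interference-to-noise ratio. For general half-duplex networks the answer is negative. The guarantees preserve the traffic of every link, so they apply to any routing. The lower bounds concern prescribed link demands, and we do not claim that their interference patterns arise from a particular beam geometry.

Earlier work is reviewed in \S\ref{s:related}, and \S\ref{s:model} fixes the model. In \S\ref{s:pi} we present the conflict-aware blossom algorithm and the bound $1+3\eta$. In \S\ref{s:sinr} we construct schedules with weakly correlated streams and derive the square-root law. Half-duplex radios are treated in \S\ref{s:hd}, and \S\ref{s:conclusion} concludes. The longer proofs are in the appendix.

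\section{Related Work}\label{s:related}
Matching-based scheduling goes back to Hajek and Sasaki~\cite{Hajek88} and is extended to multiple RF chains in~\cite{Yuan20}. The view of mmWave links as pseudo-wires rests mainly on analyses of random deployments~\cite{Singh11}, and its limits are discussed in~\cite{Shokri15}. Rasekh, Guo and Madhow~\cite{Rasekh18} report half-duplex backhaul instances whose optimum is unchanged by interference, although a schedule that ignores interference loses about $20\%$.

General guarantees for conflict graphs are based on first-fit coloring~\cite{Gupta07,Wan09,Yuan20}. This method treats the constraints of the radios as further conflicts. With one RF chain per node it guarantees length $2+\eta$, which does not approach the interference-free value as $\eta\to0$. We keep the matching constraints exact and pay only for interference.

Maximum matching with conflicting pairs of edges is NP-hard~\cite{Darmann11}. For a disjoint union of stars, conflict-free matchings are independent transversals, for which sharp conditions are known~\cite{Haxell01,ABZ07}. The topological Hall theorem~\cite{AH00,Meshulam03} is a related existence tool for bipartite problems. Perfect or nearly perfect conflict-free matchings are known to exist under density or small-codegree assumptions~\cite{Coulson19,Glock22,Delcourt22}, which we do not make. The closest earlier idea is due to Aharoni {\em et al.}~\cite{ABCHS19}, who use augmenting paths without repeated colors to show that $3n-2$ matchings of size $n$ have a rainbow matching of size $n$. Scheduling requires arbitrary weights and arbitrary conflicts. We handle these by a primal-dual charging argument.

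Kahn and Kayll~\cite{Kahn97} proved approximate independence properties of hard-core distributions on matchings whose marginals lie in a shrunken matching polytope. Concentration bounds for another rounding scheme appear in~\cite{CVZ11}. The square-root law needs a bound on every pairwise correlation with the optimal dependence on the shrinking factor. We obtain it by adding random classes to bit-by-bit rounding~\cite{LSV86} and iterated relaxation~\cite{BF81,LRS11}. Our half-duplex example uses the noisy hypercube that is familiar from Max-Cut~\cite{KKMO07}.

\section{System Model}\label{s:model}
We use the network model of~\cite{Yuan20}. A {\em directed network} $D=(V,E)$ is a loopless directed multigraph. Its arcs are {\em streams}, and the streams from $u$ to $v$ form the {\em link} $(u,v)$. Stream $e$ has capacity $c(e)>0$, and node $v$ has $r(v)\ge1$ RF chains. The network has {\em maximum spatial multiplexing} (MAX-SU-SM) if each link $(u,v)$ consists of $\min(r(u),r(v))$ streams of equal capacity. We do not assume this unless we say so.

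For a node set $S$, $E[S]$ and $\delta(S)$ are the sets of edges with two ends and with one end in $S$, regardless of direction. For a vector $x$ we write $x(F)=\sum_{e\in F}x_e$. In statements about running time, all data are rational, and streams and RF chains are listed explicitly.

\subsection{Slots and Airtime}
A {\em slot} is a set of streams with at most $r(v)$ streams at each node $v$, i.e., a simple $b$-matching. In a {\em half-duplex} network, no node may both transmit and receive in a slot. A {\em full-duplex} network has no such restriction. The two modes coincide if $r\equiv1$.

A {\em schedule} is a sequence of slots with nonnegative real lengths. Its {\em airtime vector} $t$ gives the total time $t_e$ for which each stream is active. The airtime $t(l)$ of a link is the sum over its streams. Links with $t(l)=0$ are removed from the network.

\subsection{Interference Models}
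\subsubsection{NI (no interference)} All slots are allowed, and an active stream has rate $c(e)$. A vector $t$ is {\em NI-feasible} if it is the airtime vector of a unit-length schedule.

\subsubsection{PI (pairwise link interference)} An arbitrary symmetric relation $l\sim l'$ is given on node-disjoint links. A slot may not contain streams of two related links. Rates are as in the NI model.

\begin{mydef}[Interference Load]\label{def:load}
Given $t$, the load of a link $l$ is $\eta_l=\sum_{l'\sim l}t(l')$. If the network is not MAX-SU-SM and $l$ has an interferer, $\max_{e\in l}t_e$ is added to $\eta_l$. The load $\eta_v$ of a node is the largest load of a link at $v$, and $\eta=\max_l\eta_l$.
\end{mydef}

The added term at most doubles $\eta$, because $t(l)$ is part of the load of each interferer of $l$.

\subsubsection{SINR (additive interference)} All slots are allowed, and powers are fixed. Stream $e$ has signal-to-noise ratio $s_e>0$, and stream $f$ causes the interference-to-noise ratio $a_{fe}\ge0$ at $e$. In a slot $M\ni e$, the rate of $e$ is
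\begin{equation}\label{eq:rate}
c(e)\,\frac{\log\big(1+s_e/(1+I)\big)}{\log(1+s_e)},\qquad I=\sum_{f\in M\setminus\{e\}}a_{fe}.
\end{equation}
The {\em mean interference} of $t$ is
\[
\mu=\max_{e:\,t_e>0}\ \sum_{f\ne e}\min(a_{fe},1)\,t_f .
\]
For a unit-length schedule, $\mu$ is at most the largest time-averaged interference-to-noise ratio.

\subsection{Optimization Goal}
A schedule {\em serves} $t$ if each link $l$ can carry at least $\sum_{e\in l}c(e)t_e$ units of data in it. Given an NI-feasible $t$, we seek a short PI or SINR schedule that serves $t$. If its length is $T$, every routing supported by $t$ remains possible with all rates divided by $T$. This covers downlink, uplink and mixed traffic. In particular it covers MTFS, which first maximizes the smallest throughput of a relay BS and then the total throughput.

\section{Scheduling a Full-Duplex Network Under the PI Model}\label{s:pi}
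The main result of the paper is the following.

\begin{thm}\label{thm:pi}
Let $D$ be a full-duplex network.
\begin{enumerate}
\item[(i)] Every NI-feasible $t$ is served by a PI schedule of length $1+3\eta$.
\item[(ii)] More generally, suppose we are given an NI schedule of length $T$ with airtime vector $t$, in which each node $v$ is idle during the first $3\eta_v$ time units. Then $t$ is served by a PI schedule of the same length $T$.
\end{enumerate}
These schedules can be computed in polynomial time. If the underlying graph of $D$ is bipartite, $3$ can be replaced by $2$ in both parts.
\end{thm}

We first solve a weighted matching problem with conflicts and then reduce the theorem to it.

\subsection{Conflict-Aware Blossom Algorithm}
Let $G$ be a loopless undirected multigraph with a symmetric {\em conflict} relation on pairs of distinct edges. An edge set is {\em conflict-free} if it contains no conflicting pair.

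We recall Edmonds' primal-dual algorithm~\cite{Edmonds65,Galil86}. It maintains a matching $M$ and a nested family of {\em blossoms}. A blossom is a single vertex, or the union of an odd number $k\ge3$ of disjoint blossoms, its children, which are joined cyclically by $k$ {\em cycle edges}. Let $K_B$ be the set of cycle edges of $B$ and of all blossoms inside $B$. The matching has exactly $(|B|-1)/2$ edges inside $B$, all of them in $K_B$.

With the maximal blossoms contracted, the algorithm keeps an alternating forest whose roots are all the unmatched blossoms. A maximal blossom and its vertices are {\em even} or {\em odd} according to its depth, or {\em unlabeled} if it is outside the forest. Each vertex has a dual value $y_v$, and each nontrivial blossom has a dual value $z_B$. For weights $w'$, the {\em slack} of $e=\{u,v\}$ is
\[
y_u+y_v+\sum_{B\ni u,v}z_B-w'_e .
\]
An edge of zero slack is {\em tight}. There are four operations.
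\begin{itemize}
\item {\em Grow:} a tight edge joins an even and an unlabeled blossom. The latter and its mate enter the forest.
\item {\em Shrink:} a tight edge joins two even blossoms of one tree. The resulting cycle becomes an even blossom with $z_B=0$.
\item {\em Augment:} a tight edge joins even blossoms of different trees. The matching is augmented through this edge, and the forest is reset to the remaining roots.
\item {\em Expand:} a nontrivial odd blossom with $z_B=0$ is replaced by its children. The even-length path through its cycle stays in the forest.
\end{itemize}

\begin{mydef}[Skeleton]
The skeleton $K$ is the union of $M$, the forest edges and all sets $K_B$. An edge is {\em blocked} if it conflicts with an edge of $K$.
\end{mydef}

Alg.~\ref{alg:blossom} differs from Edmonds' algorithm in two ways. A blocked edge never triggers an operation. In addition, the weight of an edge decreases while it is blocked, fast enough to keep the dual solution feasible. The skeleton is sparse, and this limits the total weight given up.

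\begin{algorithm}[t]
$w'\leftarrow w$; $M\leftarrow\emptyset$; $\lambda\leftarrow\max_e w_e/2$; $y_v\leftarrow\lambda$ for all $v$\;
\While{$\lambda>0$}{
\eIf{Expand applies, or an unblocked edge allows Grow, Shrink or Augment}{perform that operation\;}{
let $\gamma$ be the minimum of: $\lambda$; $z_B/2$ for the nontrivial odd maximal $B$; the slack of each unblocked even--unlabeled edge; half the slack of each unblocked edge between two even maximal blossoms\;
decrease $\lambda$ and each even $y_v$ by $\gamma$; increase each odd $y_v$ by $\gamma$\;
for each nontrivial maximal $B$, increase $z_B$ by $2\gamma$ if $B$ is even and decrease it by $2\gamma$ if $B$ is odd\;
decrease $w'_e$ by $2\gamma$ for each blocked edge $e$\;
}}
\Return $M$\;
\caption{Conflict-aware blossom algorithm}\label{alg:blossom}
\end{algorithm}

\begin{lem}\label{lem:blossom}
Let $x\ge0$ be a vector on the edges of $G$, and let $\ell_e$ be the total $x$-value of the edges in conflict with $e$. Let $\eta_v\ge0$ be numbers with $\eta_v\ge\ell_e$ for all $e\in\delta(v)$, and put $\bar\eta(S)=\sum_{v\in S}\eta_v-\max_{v\in S}\eta_v$. Suppose that
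\begin{align}
x(\delta(v))+3\eta_v&\le1 &&\text{for all } v,\label{eq:deg}\\
x(E[S])+\tfrac32\bar\eta(S)&\le\tfrac12(|S|-1)&&\text{for odd }|S|.\label{eq:odd}
\end{align}
Then for all rational weights $w\ge0$, Alg.~\ref{alg:blossom} returns in polynomial time a conflict-free matching $M$ with $w(M)\ge w\cdot x$. If $G$ is bipartite, the conditions $x(\delta(v))+2\eta_v\le1$ suffice.
\end{lem}
\begin{proof}
The proof is given in Appendix~\ref{app:blossom}.
\end{proof}

Without conflicts we may take $\eta_v\equiv0$, and \eqref{eq:deg}--\eqref{eq:odd} become Edmonds' description of the matching polytope.

\subsection{Reducing Scheduling to Matching}
We use two consequences of the ellipsoid method.
\begin{itemize}
\item[(F1)] A rational point of a rational polytope with a polynomial-time separation algorithm can be written in polynomial time as a convex combination of vertices~\cite{GLS88}. This applies to the simple $b$-matching polytope~\cite{PR82}.
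\item[(F2)] Let $\mathcal F$ be a family of sets that is closed under taking subsets, and let $x\ge0$ be rational. Suppose that for each rational $w\ge0$ we can find in polynomial time an $M\in\mathcal F$ with $w(M)\ge w\cdot x$. Then $x$ can be written in polynomial time as a convex combination of incidence vectors of members of $\mathcal F$~\cite{CV02,LS11}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:pi}]
Part (i) follows from (ii): compute a unit-length NI schedule by (F1) and put an empty slot of length $3\eta$ in front of it. In (ii) we may assume $T=1$, since loads scale with $t$.

We build $G$ from the standard $b$-matching gadgets~\cite{Schrijver03,Yuan20}. Each node $v$ is replaced by copies $v^{(1)},\dots,v^{(r(v))}$. A {\em bundle} for $(u,v)$ is a set of $r(u)r(v)$ new edges, one for each pair $\{u^{(i)},v^{(j)}\}$.
\begin{itemize}
\item Under MAX-SU-SM, each link gets one bundle. Two edges conflict if their links interfere.
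\item Otherwise, each stream of a link that has an interferer gets its own bundle. Two edges conflict if their links interfere or if they lie in the same bundle. Each remaining stream $e=(u,v)$ gets two {\em inner} vertices $e_u,e_v$, a middle edge $\{e_u,e_v\}$, and all outer edges $\{u^{(i)},e_u\}$ and $\{e_v,v^{(j)}\}$. These edges have no conflicts.
\end{itemize}
The graph $G$ is bipartite if $D$ is.

Each slot of the given schedule lifts to a matching of $G$. To see this, assign distinct copies of each node to its active streams. For a stream with inner vertices, use two outer edges if it is active and the middle edge if it is not. Let $x$ be the time average of these matchings. Give each copy of $v$ the number $\eta_v$ and each inner vertex the number $0$. By Definition~\ref{def:load}, an edge in a bundle of link $l$ has $\ell_e\le\eta_l$. All other edges have $\ell_e=0$.

Every vertex $v$ of $G$ is uncovered during $[0,3\eta_v)$, which gives \eqref{eq:deg}. For an odd set $S$, let $k(s)$ be the number of $v\in S$ with $3\eta_v>s$. At time $s$ the matching has at most $(|S|-\max(1,k(s)))/2$ edges inside $S$. Since $\int_0^1\max(k(s)-1,0)\,ds=\bar\eta(S)$, we obtain \eqref{eq:odd}. In the bipartite case, idle periods $2\eta_v$ give the required degree conditions.

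By Lemma~\ref{lem:blossom} and (F2), we can write $x$ as a convex combination of conflict-free matchings. An inner vertex has $x$-degree $1$, so all these matchings cover it. Hence each of them uses, in every gadget, either the middle edge or one outer edge on each side. Under MAX-SU-SM, a matching uses at most $\min(r(u),r(v))$ edges of a bundle, which is the number of streams of the link. Otherwise it uses at most one edge of each bundle. Each matching therefore defines a valid PI slot. With the coefficients as lengths, these slots serve $t$.
\end{proof}

\subsection{Approximation Ratio and Tightness}
Let $\theta_{\mathrm{NI}}$ and $\theta_{\mathrm{PI}}$ denote the optimal max-min throughputs in the two models.

\begin{cor}
Let $D$ be full-duplex, and let $\eta$ be the load of an optimal MTFS schedule under the NI model. We can compute in polynomial time a unit-length PI schedule that gives every relay BS a fraction $1/(1+3\eta)$ of its throughput in that schedule. In particular,
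\[
\theta_{\mathrm{NI}}/(1+3\eta)\le\theta_{\mathrm{PI}}\le\theta_{\mathrm{NI}} .
\]
If the NI schedule has the idle periods of Theorem~\ref{thm:pi}(ii), then $\theta_{\mathrm{PI}}=\theta_{\mathrm{NI}}$.
\end{cor}
\begin{proof}
An optimal NI schedule is computable in polynomial time~\cite[Theorem~1]{Yuan20}. Apply Theorem~\ref{thm:pi} and rescale to unit length. The upper bound holds because every PI schedule is an NI schedule.
\end{proof}

\begin{thm}\label{thm:tight}
For every $\eta\in(0,1/3]$ there is a network with $r\equiv1$ and an NI-feasible vector of load $\eta$ that needs time $1+2\eta$ under the PI model. For $\eta=1/3$ there is one that needs time $1+3\eta$. For $\eta=1/2$ there is a bipartite one that needs time $1+2\eta$. Hence neither coefficient in Theorem~\ref{thm:pi} can be lowered.
\end{thm}
\begin{proof}
Orient the complete graph on four nodes arbitrarily. Its six links form three pairs of disjoint links, and links from different pairs share a node. Give the three pairs slots of lengths $\eta$, $\eta$ and $1-2\eta$. Let the two links within each of the first two pairs interfere. The load is $\eta$. These four links and one link of the third pair are mutually exclusive, so time $4\eta+(1-2\eta)$ is needed. If $\eta=1/3$, let the third pair interfere as well. The load is unchanged and time $2$ is needed.

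For the last claim, take a $4$-cycle with airtime $1/2$ on each link, and let opposite links interfere. Again time $2$ is needed.
\end{proof}

\section{Scheduling a Full-Duplex Network Under the SINR Model}\label{s:sinr}
With additive interference, every stream may be slightly disturbed by all others, so it is not possible to avoid all collisions. We instead make sure that no two streams are active together much more often than they would be by chance.

\subsection{Weakly Correlated Slots}
\begin{thm}\label{thm:spread}
Let $D$ be full-duplex, let $t$ be NI-feasible, and let $0<\varepsilon\le1$. We can sample in polynomial time a slot $M$ such that for all streams $e\ne f$,
\begin{align*}
\Pr[e\in M]&=\frac{t_e}{1+\varepsilon},\\
\Pr[e,f\in M]&\le\frac{440}{\varepsilon}\,t_f\,\Pr[e\in M].
\end{align*}
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:spread}.
\end{proof}

The procedure is listed in Alg.~\ref{alg:round}. It rounds each small airtime to $0$ or $\tau$, one binary digit at a time. Streams in different classes receive uncorrelated changes. Every class adds a rounding error, so many classes are used for the fine digits and few for the coarse ones.

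\begin{algorithm}[t]
$\tau\leftarrow\varepsilon/110$; $J\leftarrow\lceil\log_2(2|E|)\rceil$; $z\leftarrow t$\;
call $e$ {\em light} if $t_e<\tau$ and {\em heavy} otherwise\;
round each light $z_e$ independently and without bias to an adjacent multiple of $2^{-J}\tau$\;
\For{$j=J-1$ down to $0$}{
put each light stream independently and uniformly into one of $(j+1)^2$ classes\;
for each class in turn, round its values to multiples of $2^{-j}\tau$ by Lemma~\ref{lem:round}\;
}
write $z/(1+\varepsilon)$ as a convex combination of slots, and sample a slot from it\;
\caption{Sampling a weakly correlated slot}\label{alg:round}
\end{algorithm}

\subsection{The Square-Root Law}
A distribution on slots is a unit-length schedule, with probabilities as lengths. In the long run it can be realized by sampling a new slot in every time step.

\begin{thm}\label{thm:sinr}
\begin{enumerate}
\item[(i)] Let $D$ be full-duplex, and let $t$ be NI-feasible with mean interference at most $\mu$. There is a unit-length SINR schedule in which every stream $e$ carries at least $(1-42\sqrt\mu)\,c(e)t_e$. Its slots can be sampled in polynomial time from $D$, $t$ and $\mu$ alone.
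\item[(ii)] For every integer $k\ge2$ there is a network with $r\equiv1$ and an NI-feasible $t$ with $\mu=1/k^2$, such that every SINR schedule serving $t$ has length at least $1+\frac27\sqrt\mu$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) We may assume $0<42\sqrt\mu<1$. By concavity of the logarithm, the rate \eqref{eq:rate} is at least $c(e)/(1+I)$. Moreover,
\[
\frac1{1+I}\ge1-\sum_{f\in M\setminus\{e\}}\min(a_{fe},1),
\]
because the right side is either $1-I$ or nonpositive. Apply Theorem~\ref{thm:spread} with a rational $\varepsilon\in[21\sqrt\mu,22\sqrt\mu]$. The expected rate of $e$ is at least
\[
\frac{c(e)t_e}{1+\varepsilon}\Big(1-\frac{440\mu}{\varepsilon}\Big)\ge c(e)t_e\Big(1-\varepsilon-\frac{440\mu}{\varepsilon}\Big),
\]
and $\varepsilon+440\mu/\varepsilon\le42\sqrt\mu$.

(ii) Join two nodes $p$ and $q$ by $k$ internally disjoint directed paths with three single-stream links each. Call the streams of the $i$-th path $e_i,m_i,f_i$, starting from $p$. All capacities and signal-to-noise ratios are $1$. The only interference is $a_{f_ie_i}=1/k$. The $k$ slots $\{e_i,f_i\}\cup\{m_j:j\ne i\}$, each of length $1/k$, give $t_{e_i}=t_{f_i}=1/k$ and $t_{m_i}=1-1/k$. Thus $\mu=1/k^2$.

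Consider a schedule of length $T$ that serves $t$. The streams $f_i$ and $m_i$ are never active together and need total time at least $1$. Also, $e_i$ is never active with $m_i$. So $e_i$ is active without $f_i$ for time at most $T-1$, and hence together with $f_i$ for time at least $1/k-(T-1)$.

The function $\log_2(1+1/(1+I))$ is convex in $I$. It equals $1$ at $I=0$ and is below $0.6$ at $I=1$. So $e_i$ has rate at most $1-0.4/k$ while $f_i$ is active. Its airtime must therefore be at least
\[
\frac1k+\frac{0.4}{k}\Big(\frac1k-(T-1)\Big).
\]
All $e_i$ share the node $p$, so $T\ge1+0.4\,(1/k-(T-1))$. This gives $T\ge1+2/(7k)$.
\end{proof}

The lower bound applies even to schedulers that know all cross gains. It also shows that the factor $440/\varepsilon$ in Theorem~\ref{thm:spread} cannot be replaced by $o(1/\varepsilon)$. We have not optimized the constants in this section.

\section{Further Results on Half-Duplex Scheduling}\label{s:hd}
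In~\cite{Yuan20}, half-duplex scheduling without interference is NP-hard in general but tractable for uniform networks. Sensitivity to interference shows the same contrast.

\subsection{A Vanishing Load Can Cost a Constant Factor}
\begin{thm}\label{thm:hd}
For every $\varepsilon>0$ there is a half-duplex network, with single-stream links and equal RF chain numbers, and an NI-feasible $t$ with $\eta\le\varepsilon$, such that every PI schedule serving $t$ has length at least $3/2-\varepsilon$. The same holds in the SINR model with $\mu\le\varepsilon$.
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:hd}.
\end{proof}

In this example, heavily used links restrict the choice of transmitters throughout the network. Under the choices that suit them, the lightly used links that are available mostly interfere with one another.

\subsection{Special Case: Uniform Networks}
\begin{cor}
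Let $D$ be a half-duplex MAX-SU-SM network in which no link enters a macro BS. Suppose that every relay BS has $R$ RF chains and every macro BS has a multiple of $R$. Then every NI-feasible $t$ is served by a PI schedule of length $1+3\eta/R$, which can be computed in polynomial time.
\end{cor}
\begin{proof}
Let $D_1$ have the same links, one stream per link, and $r(v)/R$ RF chains at node $v$. A slot of $D$ is a bipartite multigraph. Split each macro BS $v$ into $r(v)/R$ nodes of degree at most $R$. By K\H{o}nig's edge coloring theorem, the slot then decomposes into $R$ slots of $D_1$. So the airtimes $t(l)/R$ are NI-feasible in $D_1$, and their load is $\eta/R$. Apply Theorem~\ref{thm:pi} to $D_1$. All slots of $D_1$ are half-duplex, since relays have one RF chain and macro BSs only transmit. Finally, replace each active link by its $R$ streams.
\end{proof}

\section{Conclusion}\label{s:conclusion}
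For full-duplex networks, the interference-free optimum is robust. Pairwise interference costs a factor of at most $1+3\eta$, and additive interference costs a fraction $\Theta(\sqrt\mu)$ in the worst case. Both guarantees are achieved by polynomial-time algorithms. General half-duplex networks with multiple RF chains have no such guarantee. Two questions remain open. As $\eta\to0$, the best coefficient of $\eta$ is only known to lie between $2$ and $3$. We also do not know whether half-duplex MAX-SU-SM networks with unequal RF chain numbers are robust.

\appendix
\subsection{Proof of Lemma~\ref{lem:blossom}}\label{app:blossom}
We first bound the load inside a blossom. Write $h_B=\max_{v\in B}\eta_v$, so that $\sum_{v\in B}\eta_v=\bar\eta(B)+h_B$. Every edge $e$ with an end in $B$ has $\ell_e\le h_B$.

\begin{lem}\label{lem:count}
Every blossom $B$ satisfies $2\ell(K_B)\le3\bar\eta(B)$.
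\end{lem}
\begin{proof}
Both sides vanish for a single vertex. Otherwise let $B_1,\dots,B_k$ be the children in cyclic order, put $h_i=h_{B_i}$, and let $h_1$ be the largest. The two cycle edges at $B_1$ have $\ell$-values at most $h_2$ and $h_k$. For $2\le i<k$, the cycle edge between $B_i$ and $B_{i+1}$ has $\ell$-value at most $(h_i+h_{i+1})/2$. The total is at most $\frac32\sum_{i\ge2}h_i$. The claim follows by induction, because $\bar\eta(B)=\sum_i\bar\eta(B_i)+\sum_{i\ge2}h_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blossom}]
We call the else-branch of Alg.~\ref{alg:blossom} a {\em dual step}.

{\em 1. Invariants.} The following hold throughout.
\begin{itemize}
\item[(a)] $K$ is conflict-free.
\item[(b)] All slacks are nonnegative, and all edges of $K$ are tight.
\item[(c)] $z_B\ge0$ and $y_v\ge\lambda$, with $y_v=\lambda$ if $v$ is unmatched.
\end{itemize}
Grow, Shrink and Augment add to $K$ only the edge that triggers them, which is tight and unblocked. Expand adds no edge to $K$. No operation changes a slack or uncovers a vertex. So the operations preserve (a)--(c).

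Consider a dual step. An edge of $K$ lies inside a maximal blossom, or joins an even and an odd blossom, or joins two unlabeled blossoms. By (a) it is not blocked. So its slack does not change. The changes of $y$ and $z$ reduce only the slacks of even--unlabeled edges, by $\gamma$, and of edges between two even maximal blossoms, by $2\gamma$. For an unblocked edge, the choice of $\gamma$ permits this. For a blocked edge, the decrease of $w'_e$ compensates for it. Finally, $y_v-\lambda$ increases by $0$, $\gamma$ or $2\gamma$ if $v$ is even, unlabeled or odd, respectively. Unmatched vertices are even, and $z_B\ge0$ by the choice of $\gamma$. This proves (a)--(c).

{\em 2. Running time.} Let $G$ have $n$ vertices. There are at most $n/2$ augmentations. Between two of them, even vertices stay even and only blossoms that existed before are expanded, so there are $O(n)$ operations. A dual step does not change which edges are blocked. It is therefore followed by an operation or by termination.

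The numbers stay short for the usual reason. Scale $w$ to be integral, and suppose inductively that $w'$, $z$, $2y$ and $2\lambda$ are integral. Each even vertex is joined to an unmatched vertex by tight edges, so $y_v\equiv\lambda\pmod 1$. Hence edges between even vertices have integral slack, $2\gamma$ is an integer, and integrality is preserved.

{\em 3. The weight given up.} We claim that at all times
\begin{equation}\label{eq:pot}
(w-w')\cdot x\le\Phi:=3\sum_v\eta_v(y_v-\lambda)+\sum_Bz_B\,\ell(K_B).
\end{equation}
Both sides start at zero. The operations change neither side, because $K_B$ is fixed while $B$ exists, and $z_B=0$ when $B$ is created or expanded. The blocked edges have total $x$-value at most $\ell(K)$. So a dual step raises the left side by at most $2\gamma\,\ell(K)$.

We distribute this amount over the maximal blossoms. Each $B$ pays for $K_B$. Each forest edge has exactly one odd end, and each odd blossom pays for its two forest edges. The remaining edges of $K$ are matching edges between unlabeled blossoms, and each end pays one half. By Lemma~\ref{lem:count}, each blossom raises $\Phi$ by at least what it pays:
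\begin{itemize}
\item An even $B$ pays $2\gamma\,\ell(K_B)$ and raises $\Phi$ by the same amount.
\item An odd $B$ pays at most $2\gamma\,\ell(K_B)+4\gamma h_B$. It raises $\Phi$ by
\[
6\gamma(\bar\eta(B)+h_B)-2\gamma\,\ell(K_B)\ge2\gamma\,\ell(K_B)+6\gamma h_B .
\]
\item An unlabeled $B$ pays at most $2\gamma\,\ell(K_B)+\gamma h_B$. It raises $\Phi$ by
\[
3\gamma(\bar\eta(B)+h_B)\ge2\gamma\,\ell(K_B)+3\gamma h_B .
\]
\end{itemize}
This proves \eqref{eq:pot}.

{\em 4. The final matching.} At termination $\lambda=0$, and $M\subseteq K$ is conflict-free. We have
\begin{align*}
w\cdot x&\le w'\cdot x+\Phi\\
&\le\sum_vy_v\big(x(\delta(v))+3\eta_v\big)\\
&\qquad+\sum_Bz_B\big(x(E[B])+\tfrac32\bar\eta(B)\big)\\
&\le\sum_vy_v+\sum_Bz_B\frac{|B|-1}{2}=w'(M)\le w(M).
\end{align*}
The second inequality uses (b) and Lemma~\ref{lem:count}, and the third uses \eqref{eq:deg}, \eqref{eq:odd} and (c). The equality holds because the edges of $M$ are tight, unmatched vertices have $y_v=0$, and each $B$ contains $(|B|-1)/2$ edges of $M$.

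If $G$ is bipartite, all blossoms are single vertices. Replace $3$ by $2$ in $\Phi$. An odd vertex then raises $\Phi$ by $4\gamma\eta_v$, and an unlabeled vertex raises it by $2\gamma\eta_v$. These amounts still cover the payments, and the rest of the proof is unchanged.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spread}}\label{app:spread}
By Edmonds' theorem~\cite[Chap.~33]{Schrijver03}, the convex hull $P$ of the slots is given by $0\le z\le1$, $z(\delta(v))\le r(v)$, and
\begin{equation}\label{eq:bm}
z(E[S])+z(F)\le\tfrac12\big(r(S)+|F|-1\big)
\end{equation}
for all $S\subseteq V$ and $F\subseteq\delta(S)$ with $r(S)+|F|$ odd.

Let $H$ be the set of heavy streams. For $\sigma\ge0$, let $Q_\sigma$ consist of the vectors $z\ge0$ that agree with $t$ on $H$ and satisfy
\begin{align}
z(\delta(v))&\le r(v)+\sigma,\label{eq:q1}\\
z(E[S])+z(F)&\le\tfrac12\big(r(S)+|F|-1+\sigma|S|\big)\label{eq:q2}
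\end{align}
for all $v$, and for all $S\subseteq V$ and $F\subseteq\delta(S)\cap H$ with $r(S)+|F|$ odd. Note that $t\in Q_0$. We need two lemmas.

\begin{lem}\label{lem:round}
Let $z\in Q_\sigma$ and $g>0$, and let $A$ be a set of light streams. We can sample in polynomial time a vector $z'\in Q_{\sigma+6g}$ with $\E z'=z$, such that $z'=z$ outside $A$, and $z'_e\in\{g\lfloor z_e/g\rfloor,g\lceil z_e/g\rceil\}$ for $e\in A$.
\end{lem}
\begin{proof}
Split each $e\in A$ whose value is not a multiple of $g$ into two parallel light edges: a {\em fixed} edge of value $g\lfloor z_e/g\rfloor$ and a {\em live} edge that carries the remainder. All other edges are fixed. Add a dummy node $o\notin V$ that has no constraints. Repeat the following steps.
\begin{enumerate}
\item Let $\Pi$ be the polytope of live values in $[0,g]$ that satisfy \eqref{eq:q1}--\eqref{eq:q2} in the current graph. Move to a random vertex of $\Pi$ whose mean is the current point.
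\item Declare the live edges of value $0$ or $g$ fixed. Stop if no live edge remains.
\item Choose a node $v\in V$ that meets one, two or three live edges. In these edges, replace the end $v$ by $o$.
\end{enumerate}
Step 3 only lowers the left sides of the constraints, and it is applied at most once to each node. At the end, restore all original ends and merge the split edges. Each node regains at most three edges of value at most $g$. So the left sides of \eqref{eq:q1} and \eqref{eq:q2} grow by at most $3g$ and $3g|S|$, and $z'\in Q_{\sigma+6g}$. Every step preserves the mean. It remains to show that Step 1 takes polynomial time and that the node in Step 3 exists.

We write \eqref{eq:q2} as a cut condition, following Padberg and Rao~\cite{PR82}. With $p_v=r(v)+\sigma-z(\delta(v))\ge0$, it is equivalent to
\begin{equation}\label{eq:cut}
p(S)+z(\delta(S)\setminus F)+\sum_{e\in F}(1-z_e)\ge1 .
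\end{equation}
Form a weighted graph as follows. Keep the light edges with their values. Join each $v\in V$ to $o$ by an edge of weight $p_v$. Subdivide each heavy stream $e=(u,v)$ by a new vertex $m_e$, with weight $z_e$ on $\{u,m_e\}$ and $1-z_e$ on $\{m_e,v\}$. Give $m_e$ parity $1$. Give $v$ the parity of $r(v)$ plus the number of heavy streams entering $v$. Call a vertex set $X\not\ni o$ {\em odd} if its parities have an odd sum.

If the cut of $X$ contains both halves of a heavy stream, its weight is at least $1$. Otherwise its weight is the left side of \eqref{eq:cut}, where $S=X\cap V$ and $F$ consists of the heavy streams whose second half is cut. In this case $X$ is odd exactly when $r(S)+|F|$ is odd. All pairs $(S,F)$ arise in this way. So \eqref{eq:q2} says that every odd set has cut weight at least $1$. This can be tested in polynomial time~\cite{PR82}, and (F1) implements Step 1.

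Now consider Step 3, where all live values lie strictly between $0$ and $g$. Let $U\subseteq V$ be the set of nodes that meet a live edge. A loop at $o$ occurs in no constraint, so it cannot still be live. Hence $U\ne\emptyset$. Suppose that every node of $U$ meets at least four live edges. Then there are at least $2|U|$ live edges.

Call an odd set {\em tight} if its cut weight is $1$. Let $\chi(X)$ be the incidence vector of the live edges in the cut of $X$. Let $X$ and $Y$ be tight sets that {\em cross}, i.e., they intersect and neither contains the other. One of the pairs $(X\cap Y,X\cup Y)$ and $(X\setminus Y,Y\setminus X)$ consists of two odd sets; call it $(X',Y')$. Each edge occurs in the cuts of $X'$ and $Y'$ at most as often as in those of $X$ and $Y$. So $X'$ and $Y'$ are tight, and each edge of positive weight occurs equally often. In particular,
\[
\chi(X)+\chi(Y)=\chi(X')+\chi(Y').
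\]
Let $\mathcal L$ be a maximal laminar family of tight sets. If $X$ crosses $Y\in\mathcal L$, then each of $X'$ and $Y'$ crosses fewer members of $\mathcal L$ than $X$ does~\cite{Jain01}. By induction on this number, the vectors $\chi(Y)$ with $Y\in\mathcal L$ span $\chi(X)$ for every tight $X$.

The vector $\chi(X)$ depends only on $X\cap U$. The traces of $\mathcal L$ on $U$, together with the singletons of $U$, form a laminar family, which has at most $2|U|-1$ nonempty members. So some nonzero vector on the live edges is orthogonal to $\chi$ of all of them. Moving along this vector changes no degree, no $p_v$ and no tight cut. Small moves in both directions therefore stay in $\Pi$. This is impossible at a vertex.
\end{proof}

\begin{lem}\label{lem:scale}
If $z\in Q_\sigma$ and $z_e\le\tau$ for all light $e$, then $z/(1+\varepsilon')\in P$ for $\varepsilon'=(3\sigma+\tau)/2$.
\end{lem}
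\begin{proof}
The bounds and the degree constraints are immediate. Let $k$ be the right side of \eqref{eq:bm}. If $k=0$, then $S$ is a single node and $F=\emptyset$, so the left side is $0$. Otherwise $k\ge1$ and $|S|\le2k+1\le3k$. If $F\subseteq H$, the left side is at most $k+\sigma|S|/2$ by \eqref{eq:q2}. If $F$ contains a light stream, then $z(F)\le|F|-1+\tau$, and
\begin{align*}
2\big(z(E[S])+z(F)\big)&\le\sum_{v\in S}z(\delta(v))+z(F)\\
&\le2k+\sigma|S|+\tau .
\end{align*}
In both cases the left side of \eqref{eq:bm} is at most $(1+\varepsilon')k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spread}]
The independent rounding in Alg.~\ref{alg:round} changes the values by at most $|E|2^{-J}\tau\le\tau/2$ in total, so it yields a vector in $Q_\tau$. By Lemma~\ref{lem:round}, the final vector $z$ lies in $Q_\sigma$ for
\[
\sigma=\tau+6\tau\sum_{j\ge0}(j+1)^22^{-j}=73\tau .
\]
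Its light values lie in $\{0,\tau\}$, and $\E z=t$. Since $(3\sigma+\tau)/2=110\tau=\varepsilon$, Lemma~\ref{lem:scale} gives $z/(1+\varepsilon)\in P$. So the last line can be carried out by (F1), and $\Pr[e\in M]=t_e/(1+\varepsilon)$.

Fix $e\ne f$. After the independent rounding, $\E[z_ez_f]=t_et_f$. Condition on $z$ at the start of round $j$, and let $\Delta$ be its change in that round. A light value is a multiple of $2^{-j-1}\tau$. It moves only if it is an odd multiple, and then by exactly $2^{-j-1}\tau$. Heavy values do not move. Hence $|\Delta_e|\le z_e$ and $|\Delta_f|\le z_f$, and both changes have mean zero.

If $e$ and $f$ are in different classes, the later change has mean zero given the earlier one, so $\E[\Delta_e\Delta_f]=0$. They are in the same class with probability at most $(j+1)^{-2}$. Round $j$ therefore multiplies $\E[z_ez_f]$ by at most $1+(j+1)^{-2}$. Since
\[
\prod_{i\ge1}(1+i^{-2})\le2\prod_{i\ge2}\frac{i^2}{i^2-1}=4,
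\]
the final vector satisfies $\E[z_ez_f]\le4t_et_f$.

Each nonzero final value is at least $\tau$, so $\min(z_e,z_f)\le z_ez_f/\tau$. Therefore
\[
\Pr[e,f\in M]\le\frac{\E\min(z_e,z_f)}{1+\varepsilon}\le\frac{4t_f}{\tau}\cdot\frac{t_e}{1+\varepsilon},
\]
and $4/\tau=440/\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hd}}\label{app:hd}
We use Fourier analysis on $\mathbb F_2^m$ with the uniform measure~\cite{ODonnell14}. The characters are $\chi_S(u)=(-1)^{\sum_{i\in S}u_i}$, and the noise operator is $T_\rho f=\sum_S\rho^{|S|}\hat f(S)\chi_S$. For $0<\rho<1$ it is an averaging operator, and Bonami's inequality states that $\|T_{\sqrt\rho}f\|_q\le\|f\|_2$ for $q=1+1/\rho>2$.

\begin{proof}
Fix $\rho,\beta\in(0,1)$ and a power of two $k$ with
\begin{equation}\label{eq:k}
\frac{8}{\beta^2(1-\rho)}\,k^{-(1-2/q)}\le\beta .
\end{equation}
All $o(1)$ terms refer to $m\to\infty$ and are uniform over slots.

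{\em 1. The network.} The nodes are the $N=2^m$ points of $\mathbb F_2^m$. Let $\mathcal G$ be the set of vectors of Hamming weight $3$. Each coordinate equals $1$ in $\kappa=\binom{m-1}{2}$ of them. Draw a set $\mathcal H$ of $\lceil m^{3/2}\rceil$ vectors whose bits are independently $1$ with probability $(1+\rho)/2$. With probability $1-o(1)$ they are distinct, have weight above $3$, and satisfy
\begin{equation}\label{eq:eig}
\Big|\frac1{|\mathcal H|}\sum_{h\in\mathcal H}\chi_S(h)-(-\rho)^{|S|}\Big|\le m^{-1/8}\quad\text{for all }S .
\end{equation}
Indeed, by Hoeffding's inequality \eqref{eq:eig} fails with probability at most $2^{m+1}\exp(-m^{5/4}/2)$. Fix such an $\mathcal H$.

For every node $u$ there are {\em short} links $(u,u+g)$, $g\in\mathcal G$, and {\em long} links $(u,u+h)$, $h\in\mathcal H$. Each has one stream of capacity $1$. Every node has $r=\kappa+|\mathcal H|=(1+o(1))\kappa$ RF chains.

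For each $g\in\mathcal G$, the $N$ links $(u,u+g)$ split into two perfect matchings. Divide each matching into groups of $k$ links. Two links interfere exactly when they are in the same group.

{\em 2. The demand.} For each coordinate $i$ and bit $b$, take a slot of length $1/(2m)$ that contains all links from $\{u:u_i=b\}$ to its complement. It is half-duplex, and each node meets $\kappa$ short links and at most $|\mathcal H|$ long links in it. Let $t$ be the resulting airtime vector. A short link has airtime $3/(2m)$, so $\eta\le3k/(2m)=o(1)$. The total airtime of the short links is $N\kappa/2$. By \eqref{eq:eig} for $|S|=1$, that of the long links is $N|\mathcal H|(1+\rho+o(1))/4$.

Consider an arbitrary half-duplex PI slot. Let $A$ and $B$ be its numbers of long and short links, each divided by the corresponding total airtime. Put $f(u)=1$ if $u$ transmits and $f(u)=-1$ otherwise. Let
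\[
\phi=T_\rho f,\qquad s=\E[f\phi]=\sum_S\rho^{|S|}\hat f(S)^2\in[0,1].
\]

{\em 3. Long links.} The fraction of pairs $(u,h)$ with $f(u)=1$ and $f(u+h)=-1$ is $(1-\E_{u,h}[f(u)f(u+h)])/4$. By \eqref{eq:eig} and Parseval's identity, this is at most $(1+s+o(1))/4$. Hence
\begin{equation}\label{eq:A}
(1+\rho)A\le1+s+o(1).
\end{equation}

{\em 4. Short links.} Call a short link $(u,v)$ {\em flat} if $|\phi(u)-\phi(v)|\le\beta$, and {\em steep} otherwise. An active flat link satisfies
\[
|f(u)-\phi(u)|+|f(v)-\phi(v)|\ge2-\beta .
\]
Since $|\phi|\le1$, we have $\E|f-\phi|=1-s$. Each node meets at most $r$ active links. So at most $rN(1-s)/(2-\beta)$ flat links are active, and they contribute at most $1-s+\beta+o(1)$ to $B$.

For $g\in\mathcal G$, let $f_g(u)=f(u)-f(u+g)$ and
\[
I_g=\|T_{\sqrt\rho}f_g\|_2^2=4\sum_{S:\,\chi_S(g)=-1}\rho^{|S|}\hat f(S)^2 .
\]
At most $\kappa|S|$ vectors $g\in\mathcal G$ have $\chi_S(g)=-1$, and $j\rho^j\le1/(1-\rho)$ for all $j$. Thus $\sum_gI_g\le4\kappa/(1-\rho)$.

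We have $\phi(u)-\phi(u+g)=T_{\sqrt\rho}T_{\sqrt\rho}f_g(u)$. By the inequalities of Bonami and Markov, a fraction at most $(I_g/\beta^2)^{q/2}$ of the links $(u,u+g)$ is steep. Because of interference, a fraction at most $1/k$ of them is active. So the fraction that is both steep and active is at most
\[
\min\big((I_g/\beta^2)^{q/2},\,1/k\big)\le(I_g/\beta^2)\,k^{-(1-2/q)} .
\]
Summing over $g$ and using \eqref{eq:k}, the steep links contribute at most $\beta$ to $B$. Hence
\begin{equation}\label{eq:B}
B\le1-s+2\beta+o(1).
\end{equation}

{\em 5. The schedule length.} By \eqref{eq:A} and \eqref{eq:B}, every slot satisfies $(1+\rho)A+B\le2+2\beta+o(1)$. In a schedule that serves $t$, the time integrals of $A$ and $B$ are both at least $1$. Its length is therefore at least
\[
\frac{2+\rho}{2+2\beta+o(1)} .
\]
This exceeds $3/2-\varepsilon$ if $\rho$ is close to $1$, $\beta$ is small and $m$ is large.

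For the SINR model, let $s_e=1$ for all streams. Choose $a_{fe}$ for the interfering pairs so large that a colliding stream has rate at most $\beta$, and put $a_{fe}=0$ for all other pairs. Then $\mu\le3k/(2m)$. In any slot, the streams that do not collide form a PI slot. There are at most $rN/2$ other streams, all of them short. If links are counted with their rates, these add at most $\beta+o(1)$ to $B$. The same bound follows with $3\beta$ in place of $2\beta$.
\end{proof}

\end{document}
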